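# Optimal Sample Complexity of Online Policy Optimization for Deterministic Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Deterministic policies with continuous actions are usually trained by perturbing their actions and following a noisy gradient. We determine how many episodes this task requires when the policy is a differentiable black box and states are not replayed. Suppose actions have dimension $d$ and the environment is $\beta$ times differentiable in the action. Up to logarithms, finding an $\varepsilon$-stationary policy takes $\varepsilon^{-\gamma}$ episodes, where

$$\gamma=\max\Big\{3+\frac{3}{2\beta-1-d_\beta},\ \frac{2\beta+d_\beta}{\beta-1}\Big\},\qquad d_\beta=\min(d,\beta).$$

The exponent does not depend on the horizon, the state space or the number of parameters. We attain it by combining kernelized policy gradients with a critic that needs no realizability assumption. Under gradient domination, we show that the optimal exponent for finding an $\varepsilon$-optimal policy is $(2\beta+1)/(\beta-1)$.

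## 1 Introduction

Policy gradient methods are a standard tool in reinforcement learning (RL) with continuous actions. For stochastic policies, variance reduction finds an $\varepsilon$-stationary point in $O(\varepsilon^{-3})$ episodes (Shen et al., 2019; Paczolay et al., 2026). In dosing, pricing and control, however, the deployed policy is usually deterministic.

A deterministic policy has no score function, so its gradient must be learned by perturbing its actions. Small perturbations inflate the variance and large ones cause bias. Treating the value as a noisy $\beta$-smooth function of $p$ parameters costs $p^2\varepsilon^{-4-2/(\beta-1)}$ episodes (Akhavan et al., 2023). Under gradient domination, Montenegro et al. (2024, 2025) reach an $\varepsilon$-optimal deterministic policy in $\tilde O(\varepsilon^{-5})$ episodes. To our knowledge, the optimal rate has remained open for both goals.

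We settle it using an idea that Kallus and Uehara (2020) developed for estimating a single gradient from offline data. They replace the policy's point mass by a kernel, differentiate the kernel, and use the Markov structure to keep the horizon out of the rate. We split the kernelized gradient across bandwidths. Its coarse part is cheap enough to track along the whole optimization path. Its fine parts are expensive, so we predict them with a critic and measure them only when the optimizer stops. The Markov structure limits how often the critic can be wrong. A lower bound shows that the resulting exponent is optimal. Table 1 lists the rates.

**Table 1.** Exponent of $1/\varepsilon$ in the number of episodes. Bold rows are proved here, with matching lower bounds. The earlier results hold under their own, somewhat different, assumptions.

| Goal | Result | $\beta=2$ | $\beta=3$ | $\beta=4$ |
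|---|---|---|---|---|
| Stationary | Akhavan et al. | 6 | 5 | 14/3 |
| Stationary | **$d=1$** | **5** | **15/4** | **7/2** |
| Stationary | **$d=2$** | **6** | **4** | **18/5** |
| Stationary | **$d\ge\beta$** | **6** | **9/2** | **4** |
| Optimal, under gradient domination | Montenegro et al. | 5 | 5 | 5 |
| Optimal, under gradient domination | **any $d$** | **5** | **7/2** | **3** |

## 2 Preliminaries

**Problem set up.** An episode has $H$ steps and starts from a random state $s_1$. At step $t$, an action $a_t\in[-3,3]^d$ produces $(r_t,s_{t+1})\sim P_t(\cdot\mid s_t,a_t)$ with $r_t\in[0,1]$. The state spaces are arbitrary standard Borel spaces, and all maps are jointly measurable. A deterministic policy plays $\tau_{\theta,t}(s_t)\in[-1,1]^d$, where $\theta\in\mathbb R^p$. Its value $J(\theta)$ is the expected total reward. Fix an integer $\beta\ge2$ and a constant $G\ge3$. We assume the following.

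* **(A1)** $\tau_{\theta,t}(s)$ is $C^2$ in $\theta$, and its first two derivatives have operator norm at most 1.
* **(A2)** $P_t(\cdot\mid s,a)$ has a density $\varrho_t(\cdot\mid s,a)$ with respect to $P_t(\cdot\mid s,0)$. This density is $C^\beta$ in $a$, and its partial derivatives of orders $0,\dots,\beta$ are bounded by $G$.

Nothing is assumed about smoothness in the state. Condition (A2) holds, for some $G$, when the log-density of $(r_t,s_{t+1})$ has $\beta$ bounded continuous derivatives in the action.

We maximize $J$ over a closed convex set $\Theta\subseteq\mathbb R^p$. The *slope* of a function $f$ is

$$\operatorname{sl}(f,\theta)=\max\Big\{0,\ \sup_{\theta'\in\Theta\setminus\{\theta\}}\frac{\langle\nabla f(\theta),\theta'-\theta\rangle}{|\theta'-\theta|}\Big\}.$$

It equals $|\nabla f(\theta)|$ at interior points. We call $\theta$ *$\varepsilon$-stationary* if $\operatorname{sl}(J,\theta)\le\varepsilon$.

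Constants $c,C$ may depend on $H,d,\beta,G$, but not on $p$, $\Theta$ or the state spaces. The notation $\tilde O$ also hides powers of $\log(1/\varepsilon)$. Throughout, $\varepsilon$ is sufficiently small.

**Learners.** A learner knows $H,d,\beta,G$ and $\Theta$. At each step it observes $s_t$ and may make adaptive *calls*. A call at $\theta$ returns $\tau_{\theta,t}(s_t)$ and its first two derivatives in $\theta$. The learner then plays any action and observes the reward. It may randomize, and its memory and computation are unrestricted. At the end it outputs $\hat\theta\in\Theta$.

This is the analogue of the multi-point stochastic oracle of Arjevani et al. (2023), in which each fresh sample can be examined at many parameters. A learner *with replay* may also make calls at states from earlier episodes.

**Integral kernels.** Let $D=Hd$. Fix an even $K\in C_c^\infty((-1,1)^D)$ with integral 1 whose moments of orders $1,\dots,\beta$ vanish. For $h\le1$, put

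$$K_h(u)=h^{-D}K(u/h),\qquad \mathsf P_hf(a)=\int K_h(a'-a)f(a')\,da'.$$

With $h_\ell=2^{-\ell}$, the $\ell$-th *band* is $\Delta_\ell=\mathsf P_{h_\ell}-\mathsf P_{2h_\ell}$.

**Background on deterministic policy gradients.** The deterministic policy gradient is due to Silver et al. (2014). Xiong et al. (2022) analyze its actor–critic form, and Kumar et al. (2020) replace the critic by finite differences in the action. Kernelized policies were used for offline evaluation by Kallus and Zhou (2018), and for gradients and longer horizons by Kallus and Uehara (2020). Higher-order kernels in noisy optimization go back to Polyak and Tsybakov (1990).

## 3 Bandit Setting, $H=1$

The full difficulty of the problem is already present with one step. Write

$$\gamma_1=3+\frac3{2\beta-1-d_\beta},\qquad \gamma_2=\frac{2\beta+d_\beta}{\beta-1},\qquad\gamma=\max(\gamma_1,\gamma_2).$$

**Theorem 1.** *Fix $A\ge1$. There is a constant $C$, which may also depend on $A$, with the following property. For every learner that uses at most $\varepsilon^{-A}$ calls and $\varepsilon^{-\gamma}/\log^C(1/\varepsilon)$ episodes, there is an instance satisfying (A1)–(A2) on which $\hat\theta$ is $\varepsilon$-stationary with probability at most $1/4$. The instance has $H=1$, finitely many states, Bernoulli rewards and a box $\Theta$.*

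*For learners with replay, the same holds with $\gamma_2$ in place of $\gamma$.*

Adding idle steps extends the theorem to every $H$. We have $\gamma=\gamma_2$ whenever $\beta=2$ or $d\ge\beta$, so in those cases the restriction on replay is unnecessary.

**Remark 1 (Where the exponent comes from).** The following count guides both proofs. Reading a gradient of size $\varepsilon$ at bandwidth $h$ costs $(\varepsilon h)^{-2}$ episodes. Each reading yields a gain of $\varepsilon h$ in value, so there is room for $(\varepsilon h)^{-1}$ readings.

The environment also has limited capacity. There are $h^{-d}$ action cells, and the fine structure in each has amplitude at most $h^\beta$. Signals of amplitude $\varepsilon h$ that are orthogonal across states add in squares, so a cell holds $(h^{\beta-1}/\varepsilon)^2$ of them. Together these limits give

$$\varepsilon^{-\gamma}=\max_{\varepsilon^{1/(\beta-1)}\le h\le1}\ \frac1{(\varepsilon h)^2}\min\Big\{\frac1{\varepsilon h},\ \frac{h^{2\beta-2-d}}{\varepsilon^2}\Big\}.$$

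## 4 Online RL with Deterministic Policies

### 4.1 Kernelized Gradient Estimation

Let $y=(s_1,r_1,\dots,s_H,r_H,s_{H+1})$ be an episode with its actions deleted. Write $R(y)=\sum_tr_t$ and $\tau_\theta(y)=(\tau_{\theta,t}(s_t))_{t\le H}\in\mathbb R^D$. Let $\nu$ be the law of $y$ when every action is zero. Fix a smooth $\zeta$ that equals 1 on $[-2,2]^d$ and is supported in $(-3,3)^d$. Define

$$q(y,a)=R(y)\prod_{t=1}^H\zeta(a_t)\,\varrho_t(r_t,s_{t+1}\mid s_t,a_t).$$

For $u\in[-1,1]^D$, let $\mathbb E_{\theta,u}$ refer to the policy $a_t=\tau_{\theta,t}(s_t)+u_t$. The Markov factorization gives, for bounded $f$,

$$\mathbb E_{\theta,u}[R(y)f(y)]=\mathbb E_\nu[f(y)\,q(y,\tau_\theta(y)+u)].\tag{1}$$

In particular, $J(\theta)=\mathbb E_\nu[q(y,\tau_\theta(y))]$. The kernelized value is $J_h(\theta)=\mathbb E_\nu[\mathsf P_hq(y,\tau_\theta(y))]$, where operators act on the action argument.

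To estimate its derivatives, draw $U$ uniformly from $[-1,1]^D$, play $a_t=\tau_{\theta,t}(s_t)+hU_t$, and form

$$\hat Z_h^{(j)}=(2h)^DR(y)\,\nabla^j_\theta K_h(a-\tau_\theta(y)),\qquad j=1,2,\tag{2}$$

with $a$ held fixed in the derivative.

Let $\mathcal H$ be the Sobolev space of real functions on $\mathbb R^D$ with mixed smoothness $\beta$. In terms of the Fourier transform, its norm is

$$\|f\|^2_{\mathcal H}=\int|\hat f(\omega)|^2\prod_{t=1}^H(1+|\omega_t|^2)^\beta\,d\omega.$$

**Lemma 1.**

*(i) $\mathbb E\hat Z_h^{(j)}=\nabla^jJ_h(\theta)$ and $\|\hat Z_h^{(j)}\|\le Ch^{-j}$. Moreover, $|J_h|\le C$ and $|\nabla J_h-\nabla J|\le Ch^{\beta-1}$.*

*(ii) There is a constant $B_0$ with $\|q(y,\cdot)\|_{\mathcal H}\le B_0$ for all $y$.*

*(iii) If $d<2\beta$, then $\sup_a\|\nabla^j\Delta_\ell f(a)\|\le Ch_\ell^{\beta-j-d/2}\|f\|_{\mathcal H}$ for $j=0,1,2$.*

The exponent in (iii) contains $d$ rather than $Hd$. This is why the horizon does not enter the rate.

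### 4.2 Kernel Actor–Critic

**The actor.** Suppose we can draw unbiased samples of $\nabla f$ and $\nabla^2f$ with norms at most $\sigma$ and $\Lambda=\sigma/h$. Given a tolerance $\eta\le\sigma$, let $n_b=\lceil C(\sigma/\eta)^2\log(1/\varepsilon)\rceil$. The routine $\mathrm{Ascent}(f,\theta,\eta)$ runs as follows.

1. Start an *epoch*: let $g$ be the mean of $n_b$ gradient samples at $\theta$.
2. Set $\theta^+=\operatorname{Proj}_\Theta(\theta+g/\Lambda)$ and $\rho=|\theta^+-\theta|$. If $\Lambda\rho\le\eta/4$, return $\theta^+$.
3. If the steps of this epoch, including the present one, have total length above $h$, set $\theta=\theta^+$ and go to 1.
4. Otherwise add to $g$ the mean of $\lceil n_b\rho/h\rceil$ samples of $\nabla^2f(\tilde\theta)(\theta^+-\theta)$, each with a fresh $\tilde\theta$ uniform on $[\theta,\theta^+]$. Set $\theta=\theta^+$ and go to 2.

**The critic.** Let $\ell_1$ be the first level at which the bias bound in Lemma 1(i) is at most $\varepsilon/4$. If $d\ge\beta$, set $\ell_0=\ell_1$. Otherwise set $\ell_0=\lceil\log_2(1/\varepsilon)/(2\beta-1-d)\rceil$, which is less than $\ell_1$.

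For each $\ell_0<\ell\le\ell_1$ we keep a critic $\hat q_\ell(y,\cdot)\in\mathcal H$, initially zero. The surrogate value and the residual gradients are

$$\hat J(\theta)=J_{h_{\ell_0}}(\theta)+\sum_\ell\mathbb E_\nu[\Delta_\ell\hat q_\ell(y,\tau_\theta(y))],\qquad e_\ell(\theta)=\nabla\,\mathbb E_\nu[\Delta_\ell(q-\hat q_\ell)(y,\tau_\theta(y))].$$

Terms that contain $q$ are sampled by (2). Terms that contain $\hat q_\ell$ are sampled by running an episode with zero actions and differentiating the integrand.

Put $\lambda=\varepsilon/(12\ell_1)$ and $\kappa_\ell=Ch_\ell^{\beta-1-d/2}$. Starting from any $\theta\in\Theta$, repeat the following round.

* **Optimize.** Set $\theta\leftarrow\mathrm{Ascent}(\hat J,\theta,\varepsilon/2)$, with $h=h_{\ell_0}$ and $\sigma=C/h$.
* **Test.** For $\ell=\ell_0+1,\dots,\ell_1$ in this order, estimate $e_\ell(\theta)$ by the mean $\hat e_\ell$ of $\lceil C(\lambda h_\ell)^{-2}\log(1/\varepsilon)\rceil$ samples. Stop at the first $\ell$ with $|\hat e_\ell|>2\lambda$. If there is none, output $\theta$.
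* **Update.** Let $\phi(y,\cdot)\in\mathcal H$ be the Riesz representer of
$$f\mapsto\big\langle\hat e_\ell/|\hat e_\ell|,\ \nabla_\theta\,\Delta_\ell f(\tau_\theta(y))\big\rangle.$$
For every $y$, replace $\hat q_\ell(y,\cdot)$ by the projection of $\hat q_\ell(y,\cdot)+\lambda\kappa_\ell^{-2}\phi(y,\cdot)$ onto the ball of radius $B_0$ in $\mathcal H$.

A critic is stored as the list of pairs $(\theta,\hat e_\ell)$ at which it was updated. To evaluate it on a new episode, we call the policy at the stored parameters as each state arrives. No replay is used.

**Theorem 2.** *Under (A1)–(A2), with probability at least $1-\varepsilon$, this algorithm outputs an $\varepsilon$-stationary point after $\tilde O(\varepsilon^{-\gamma})$ episodes and at most $\varepsilon^{-9}$ calls.*

Theorems 1 and 2 show that $\gamma$ is the optimal exponent for all $H$, $d$ and $\beta$.

**Remark 2 (Relation with previous literature).** The actor uses the variance reduction of Fang et al. (2018), in the Hessian-based form of Shen et al. (2019) and Arjevani et al. (2020). The critic's potential argument is the one behind regularity lemmas and multicalibration (Trevisan et al., 2009; Hébert-Johnson et al., 2018). Its features are localized versions of the compatible features of Silver et al. (2014). The use of mixed smoothness to remove dimension from a rate goes back to Smolyak (1963). The lower bound uses sequentially revealed coordinates, as in Carmon et al. (2020). What is new is the capacity limit on fine-scale gradients, its use to skip most fine measurements, and a construction that exhausts this capacity.

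### 4.3 Global Optimality under Gradient Domination

Let $J^*=\sup_\Theta J$. We say that $J$ is *$\alpha$-gradient dominated* if $J^*-J(\theta)\le\alpha\operatorname{sl}(J,\theta)$ on $\Theta$. Put $\gamma_0=(2\beta+1)/(\beta-1)$.

**Theorem 3.**

*(i) Suppose (A1)–(A2) hold and $J$ is $\alpha$-gradient dominated for a known $\alpha\in[1,1/\varepsilon]$. Then $\tilde O(\alpha(\alpha/\varepsilon)^{\gamma_0})$ episodes suffice to obtain $J^*-J(\hat\theta)\le\varepsilon$ with probability at least $1-\varepsilon$.*

*(ii) Fix $A\ge1$. Consider any learner, with or without replay, that uses at most $\varepsilon^{-A}$ calls and $\varepsilon^{-\gamma_0}/\log^C(1/\varepsilon)$ episodes. There is an instance satisfying (A1)–(A2), with $H=1$ and $\alpha\le C\log(1/\varepsilon)$, on which $J^*-J(\hat\theta)\le\varepsilon$ has probability at most $1/4$.*

So the rate $\varepsilon^{-5}$ is optimal with two derivatives, even for a scalar action, and it improves with each further derivative.

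## 5 Conclusion and Future Work

We found the optimal exponents for learning stationary and, under gradient domination, optimal deterministic policies. Two questions remain. With replay, the exponent for stationarity lies in $[\gamma_2,\gamma]$, and we do not know it when these differ. Also, our constants can grow exponentially or faster in $H$, and their optimal dependence on $H$ is not addressed.

## References

* Akhavan, Chzhen, Pontil, Tsybakov (2023). Gradient-free optimization of highly smooth functions: improved analysis and a new algorithm. arXiv:2306.02159.
* Arjevani, Carmon, Duchi, Foster, Sekhari, Sridharan (2020). Second-order information in non-convex stochastic optimization: power and limitations. *COLT*.
* Arjevani, Carmon, Duchi, Foster, Srebro, Woodworth (2023). Lower bounds for non-convex stochastic optimization. *Math. Program.*
* Carmon, Duchi, Hinder, Sidford (2020). Lower bounds for finding stationary points I. *Math. Program.*
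* Fang, Li, Lin, Zhang (2018). SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*.
* Hébert-Johnson, Kim, Reingold, Rothblum (2018). Multicalibration: calibration for the (computationally-identifiable) masses. *ICML*.
* Kallus, Uehara (2020). Doubly robust off-policy value and gradient estimation for deterministic policies. *NeurIPS*.
* Kallus, Zhou (2018). Policy evaluation and optimization with continuous treatments. *AISTATS*.
* Kumar, Kalogerias, Pappas, Ribeiro (2020). Zeroth-order deterministic policy gradient. arXiv:2006.07314.
* Montenegro, Mussi, Metelli, Papini (2024). Learning optimal deterministic policies with stochastic policy gradients. *ICML*.
* Montenegro, Mussi, Papini, Metelli (2025). Convergence analysis of policy gradient methods with dynamic stochasticity. *ICML*.
* Paczolay, Papini, Metelli, Harmati, Restelli (2026). Sample complexity of variance-reduced policy gradient: weaker assumptions and lower bounds. arXiv:2610.03165.
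* Pinelis (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*
* Polyak, Tsybakov (1990). Optimal order of accuracy of search algorithms in stochastic optimization. *Probl. Inf. Transm.*
* Shen, Ribeiro, Hassani, Qian, Mi (2019). Hessian aided policy gradient. *ICML*.
* Silver, Lever, Heess, Degris, Wierstra, Riedmiller (2014). Deterministic policy gradient algorithms. *ICML*.
* Smolyak (1963). Quadrature and interpolation formulas for tensor products of certain classes of functions. *Dokl. Akad. Nauk SSSR*.
* Trevisan, Tulsiani, Vadhan (2009). Regularity, boosting, and efficiently simulating every high-entropy distribution. *CCC*.
* Xiong, Xu, Zhao, Liang, Zhang (2022). Deterministic policy gradient: convergence analysis. *UAI*.

## Appendix A. Omitted Proofs

We use the following inequality (Pinelis, 1994, Theorem 3.5). If a martingale in a Hilbert space starts at zero and has $n$ increments of norm at most $b$, then its norm ever reaches $x$ with probability at most $2\exp(-x^2/(2nb^2))$.

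### A.1 Proof of Lemma 1

(i) Apply (1) with $u=hU$ and substitute $a=\tau_\theta(y)+hU$. This gives

$$\mathbb E\hat Z_h^{(j)}=\mathbb E_\nu\int\nabla_\theta^jK_h(a-\tau_\theta(y))\,q(y,a)\,da=\nabla^jJ_h(\theta).$$

The norm bounds follow from the chain rule and (A1). By (A2), $q(y,\cdot)$ has uniformly bounded derivatives up to order $\beta$, so $|J_h|\le C$. Taylor's theorem and the vanishing moments give $|\mathsf P_h\nabla_aq-\nabla_aq|\le Ch^{\beta-1}$, which yields the bias bound.

(ii) The $\mathcal H$-norm of a product $\prod_tf_t(a_t)$ is the product of the $H^\beta(\mathbb R^d)$ norms of its factors. These are bounded by (A2).

(iii) The Fourier multiplier of $\Delta_\ell$ is $\mu(h_\ell\omega)$, where $\mu(\omega)=\hat K(\omega)-\hat K(2\omega)$. The vanishing moments and smoothness of $K$ give $|\mu(\omega)|\le C\min(|\omega|^\beta,|\omega|^{-2})$.

Let $w(\omega)=\prod_t(1+|\omega_t|^2)^\beta$. If $|\omega|>x$, then some block has $|\omega_t|>x/\sqrt H$. The other blocks integrate to a constant because $2\beta>d$. Hence $\int_{|\omega|>x}w^{-1}\le Cx^{d-2\beta}$ for all $x>0$.

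Now apply Cauchy–Schwarz and sum over the shells $|\omega|\asymp2^i/h_\ell$:

$$\frac{\|\nabla^j\Delta_\ell f(a)\|^2}{\|f\|_{\mathcal H}^2}\le C\int\frac{|\omega|^{2j}|\mu(h_\ell\omega)|^2}{w(\omega)}d\omega\le C\sum_{i\in\mathbb Z}\Big(\frac{2^i}{h_\ell}\Big)^{2j+d-2\beta}\min(2^{2\beta i},2^{-4i}).$$

Both tails of the sum converge, so it is at most $Ch_\ell^{2\beta-2j-d}$. ∎

### A.2 Proof of Theorem 2

**Analysis of the actor.** A non-final step has $\rho>\eta h/(4\sigma)$, so $n_b\rho/h\ge1$. An epoch therefore uses at most $3n_b$ samples. Each sample adds to the error $g-\nabla f(\theta)$ a martingale increment of norm at most $2\sigma/n_b$. By Pinelis's inequality, the error stays below $\eta/16$ throughout the epoch, except with conditional probability $\varepsilon^{13}$. Likewise, a test has $|\hat e_\ell-e_\ell|\le\lambda$ except with conditional probability $\varepsilon^{13}$, given the sample bounds verified below.

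We work on the event that none of the first $\varepsilon^{-12}$ epochs and tests fails. It has probability at least $1-\varepsilon$. The counts below apply to every failure-free initial part of the run, so they also show that the run ends before this limit.

The projection satisfies $\langle g-\Lambda(\theta^+-\theta),\theta'-\theta^+\rangle\le0$ for all $\theta'\in\Theta$. Since $\nabla f$ is $\Lambda$-Lipschitz, every step satisfies

$$f(\theta^+)-f(\theta)\ge\frac{\Lambda\rho^2}2-\frac{\eta\rho}{16},\qquad \operatorname{sl}(f,\theta^+)\le2\Lambda\rho+\frac\eta{16}.\tag{3}$$

So the returned point has slope at most $\eta$. A non-final step gains at least $\eta\rho/16$, and the final step loses at most $\eta h$. Hence a run with net gain $\Gamma$ uses at most

$$3n_b\big(17+16\Gamma/(\eta h)\big)\tag{4}$$

samples.

If $d\ge\beta$, there are no critics and $h\asymp\varepsilon^{1/(\beta-1)}$. Then (4) and Lemma 1(i) give $\tilde O((\varepsilon h)^{-3})=\tilde O(\varepsilon^{-\gamma})$ episodes, and the output is $\varepsilon$-stationary. From now on assume $d\le\beta-1$, and write $h=h_{\ell_0}$.

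**Sample bounds.** Every critic has $\mathcal H$-norm at most $B_0$. By Lemma 1(iii), the critics contribute at most $C$ to $|\hat J|$ and to each gradient sample. Their contribution to a Hessian sample is at most $C\sum_\ell h_\ell^{\beta-2-d/2}$. This is $O(\ell_1)$ if $\beta\ge3$, and $O(\varepsilon^{-1/2})$ if $\beta=2$. In both cases it is $O(h^{-2})$. Thus the actor's hypotheses hold with $\sigma=C/h$, and a sample of $e_\ell$ has norm at most $C/h_\ell$.

**Correctness.** We have $\nabla J_{h_{\ell_1}}=\nabla\hat J+\sum_\ell e_\ell$. At the output, each $|e_\ell|\le3\lambda$. Therefore

$$\operatorname{sl}(J,\theta)\le\varepsilon/2+3\lambda\ell_1+\varepsilon/4=\varepsilon.$$

**Number of updates.** At an update, $\|\phi(y,\cdot)\|_{\mathcal H}\le\kappa_\ell$ by Lemma 1(iii), and

$$\mathbb E_\nu\langle q-\hat q_\ell,\phi\rangle_{\mathcal H}=\langle\hat e_\ell/|\hat e_\ell|,e_\ell\rangle\ge\lambda.$$

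By Lemma 1(ii), the projection does not increase the distance to $q(y,\cdot)$. So $\mathbb E_\nu\|q-\hat q_\ell\|_{\mathcal H}^2$ falls by at least $\lambda^2/\kappa_\ell^2$. It starts at no more than $B_0^2$. The number $N_\ell$ of updates at level $\ell$ therefore satisfies

$$N_\ell\le C\lambda^{-2}h_\ell^{2\beta-2-d}.$$

**Cost.** An update moves $\hat q_\ell(y,\cdot)$ by at most $\lambda/\kappa_\ell$ in $\mathcal H$. By Lemma 1(iii) with $j=0$, it changes $\hat J$ uniformly by at most $C\lambda h_\ell$. The net gains of all actor runs thus telescope to at most

$$C+C\sum_\ell N_\ell\lambda h_\ell\le C+C\lambda^{-1}h^{2\beta-1-d}=\tilde O(1).$$

By (4), the actor uses $\tilde O\big((\varepsilon h)^{-3}+(\varepsilon h)^{-2}\sum_\ell N_\ell\big)$ episodes in total.

Tests run from coarse to fine, so those in a round ending at level $\ell$ use $\tilde O((\varepsilon h_\ell)^{-2})$ episodes. The overall number of episodes is

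$$\tilde O\Big((\varepsilon h)^{-3}+(\varepsilon h_{\ell_1})^{-2}+\varepsilon^{-4}\max_{\ell_0\le\ell\le\ell_1}h_\ell^{2\beta-4-d}\Big).$$

The first term has order $\varepsilon^{-\gamma_1}$, and the second is $O(\varepsilon^{-\gamma_2})$. The maximum is attained at an endpoint. The last term has order $\varepsilon^{-\gamma_1}$ at $\ell_0$ and order $\varepsilon^{-\gamma_2}$ at $\ell_1$.

Each state requires at most $1+\sum_\ell N_\ell=\tilde O(\varepsilon^{-2})$ calls. Since $\gamma\le6$, there are at most $\varepsilon^{-9}$ calls in all. ∎

### A.3 Proof of Theorem 1

We build a chain of $N$ latches, each opened by a key that can only be read from rewards. We show that a stationary point has every latch set, and that reading the keys is expensive.

**Parameters and keys.** Let $m=\lceil(A+3)\log_2(1/\varepsilon)\rceil$. Let $W$ be a multiple of 320 and put $h=1/W$. Take integers $k\ge1$ and $1\le M\le(W/2)^{d-1}$ such that

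$$N:=kMW\le\min(\sqrt k\,h^{-\beta},\ \varepsilon^{-2}).\tag{5}$$

Split $\{1,\dots,N\}$ into $kM$ consecutive *segments* of length $W$, and let $r(j)$ be the segment of $j$. Put $X_j=40j$ and $t_r=40r-20$. Call $j$ *active* if $|hX_j-t_{r(j)}|\le1/8$. At least $N/160$ indices are active, and all of them are below $N-W/4$.

Draw independent uniform keys from $\{\pm1\}^m$: one key $w_j$ for each index, $\bar w_r$ for each segment, and $v_j$ for each active index. Set $v_j=0$ for all other $j\le N+1$.

Write $\theta=h\,(x,(z_j)_j,(\bar z_r)_r)$, with all blocks in $\mathbb R^m$. The box $\Theta$ is defined by

$$x\in[0,40(N+2)]^m,\qquad z_j\in[-1,1]^m,\qquad\bar z_r\in[-W,W]^m.$$

In $x-X_j$, the scalar is subtracted from every coordinate. A point *hits* $v_j$, $w_j$ or $\bar w_r$ if $x-X_j$, $z_j$ or $\bar z_r/W$, respectively, is at distance less than 1 from that key. A fixed point hits a given random key with probability at most $2^{-m}$.

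**The landscape.** Fix the following smooth functions on $\mathbb R$.

* $\chi$ is nondecreasing, vanishes exactly on $(-\infty,0]$, and equals 1 on $[1,\infty)$.
* $V$ is even and convex, with $V(t)=t^2/2$ for $|t|\le3/2$ and $V'=2$ on $[3,\infty)$.
* $\psi$ is supported in $[-10,10]$, with $\psi(t)=t$ for $|t|\le2$ and $|\psi'|\le1$. Thus $|\psi|\le5$.

For vectors, put $V(z)=\sum_iV(z_i)$ and $\Psi_w(z)=\sum_i(5+w_i\psi(z_i))\ge0$. Define an outer and an inner gate by

$$o_w(z)=\chi(2-2|z-w|^2),\qquad g_w(z)=\chi(2-4|z-w|^2).$$

Both vanish, with all derivatives, when $|z-w|\ge1$. Both equal 1 when $|z-w|\le1/2$. Also, $g_w>0$ implies $o_w=1$.

Let $o_j,g_j$ be the gates of $w_j$ evaluated at $z_j$, with $g_0=1$ and $g_{N+1}=0$. Let $\bar o_r,\bar g_r$ be the gates of $\bar w_r$ evaluated at $\bar z_r/W$. Put $T_j=o_{v_j}(x-X_j)$. Writing $a\oplus b=1-(1-a)(1-b)$, define the *triggers*

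$$E_j=g_{j+1}\oplus(g_{j-1}T_j),\qquad \bar E_1=1,\qquad\bar E_r=\frac1W\sum_{j:\,r(j)=r-1}g_j\quad(r\ge2).$$

The landscape is $F=F_0+\sum_{i=1}^mf_i$, where

$$\begin{aligned}
F_0={}&-V(x-X_1)+\sum_jg_j\{V(x-X_j)-V(x-X_{j+1})+80m\}\\
&+\sum_j\{(o_j\oplus E_j)\Psi_{w_j}(z_j)-V(z_j)\}\\
&+\sum_r\Big\{W\big[(\bar o_r\oplus\bar E_r)\Psi_{\bar w_r}(\bar z_r/W)-V(\bar z_r/W)\big]+20m\bar g_r\Big\},\\
f_i={}&\sum_jv_{j,i}\big\{\psi(x_i-X_j-10+10\bar g_{r(j)})-\psi(x_i-X_j-10-10\bar g_{r(j)})\big\}.
\end{aligned}$$

The $j$-th term of $f_i$ vanishes unless $x_i-X_j\in(-10,30)$, and these intervals are disjoint. Hence $|\partial f_i/\partial\bar g_r|\le20$. Together with $|V'|\le2$ and $\Psi_w\ge0$, this shows that **$F$ is nondecreasing in each of $o_j,g_j,T_j,\bar o_r,\bar g_r$**, viewed as free variables in $[0,1]$.

**Lemma 2.** *Suppose $F$ has slope at most $1/4$ at a point of the box, in the coordinates $(x,z,\bar z)$. Then $|z_j-w_j|$, $|\bar z_r/W-\bar w_r|$ and $|x-X_{N+1}|$ are at most $1/4$ for all $j$ and $r$.*

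*Proof.* We start with an observation about one block, with normalized position $z$ and key $v\in\{-1,0,1\}^m$. Suppose its partial derivatives have the form

$$u_i-V'(z_i)-c\,(z_i-v_i),\quad\text{with } c\ge0,\ |u_i|\le1,\text{ and }u_i=v_i\text{ if }|z_i|\le2.\tag{6}$$

Moving $z_i$ toward $v_i$ is feasible and increases $F$ at rate at least $\min(|z_i-v_i|,1/2)$. So each $|z_i-v_i|\le1/4$. Moving the whole block toward $v$ then has rate at least $|z-v|$. Thus (6) implies $|z-v|\le1/4$.

By monotonicity, (6) holds for $z_j$ whenever $o_j\oplus E_j=1$. Consequently either of $g_j>0$ and $E_j=1$ implies $|z_j-w_j|\le1/4$, and hence $g_j=o_j=1$. The same holds for the barred blocks. All $g_j$ and $\bar g_r$ therefore lie in $\{0,1\}$, and $g_{j+1}=1$ implies $g_j=1$.

Let $j\le N+1$ be the first index with $g_j=0$. The first line of $F_0$ has $x$-gradient $-\nabla V(x-X_j)$. For $j'<j$, the coefficient of $T_{j'}$ vanishes because $o_{j'}=1$. For $j'>j$, it vanishes because $g_{j'-1}=0$. If $j\le N$, then $\bar E_{r(j)}=1$, so $\bar g_{r(j)}=1$.

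In every case $|\partial f_i/\partial x_i|\le1$, and this derivative equals $v_{j,i}$ when $|x_i-X_j|\le2$. So (6) holds for $x-X_j$, which gives $|x-X_j-v_j|\le1/4$. If $j\le N$, this forces $T_j=E_j=1$ and then $g_j=1$, a contradiction. Hence $j=N+1$. All $g_j$ and all $\bar E_r$ equal 1, and the claims follow. ∎

**Realization as a bandit.** Put

$$c_k=\sin(k^{-1/2})\cos^{k-1}(k^{-1/2})\in[0.4k^{-1/2},k^{-1/2}],\qquad\delta=\frac{c_kh^\beta}{4m^3}.$$

With probability $1/2$ the context is *coarse*. There the mean reward is $1/2+a^{(1)}/12$, where $a^{(1)}$ is the first coordinate of the action. The policy plays $(\varsigma(24\delta F_0),0,\dots,0)$. Here $\varsigma:\mathbb R\to[-1,1]$ is smooth, has bounded derivatives, and is the identity on $[-1/2,1/2]$.

Otherwise the context is *fine*: it is a uniform pair $(i,\xi)\in\{1,\dots,m\}\times\{\pm1\}^{kM}$. Choose $M$ points of $2h\mathbb Z^{d-1}\cap[-1/2,1/2]^{d-1}$; when $d=1$ there is a single, empty point. Assign each point to exactly $k$ segments, and let $l_r$ be the point of segment $r$.

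Let $b:\mathbb R\to[0,1]$ be smooth, equal to 1 on $[-1/2,1/2]$ and supported in $[-3/4,3/4]$. With $t=hx_i$, the policy plays

$$\sum_r\Big\{b(t-t_r)\,(t-t_r,\ l_r)+10h\,\bar g_r\xi_r\,b(2(t-t_r))\,(1,0,\dots,0)\Big\}\in[-1,1]^d.$$

Give each active index the center $\mathbf c_j=(hX_j-t_{r(j)},\,l_{r(j)})$. Each distinct center is shared by $k$ indices, from different segments. Let $B(u)=\psi(u_1-10)\prod_{l=2}^db(u_l)$. The mean reward in a fine context is

$$\frac12+\frac{h^\beta}{m^2}\sum_{\text{centers }\mathbf c}B\Big(\frac{a-\mathbf c}h\Big)\sin\Big(\frac1{\sqrt k}\sum_{j:\,\mathbf c_j=\mathbf c}\xi_{r(j)}v_{j,i}\Big).\tag{7}$$

The summands have disjoint supports, which we call *cells*. In every context the mean reward lies in $[1/4,3/4]$, and its action derivatives of orders $1,\dots,\beta$ are at most $1/4$ in absolute value. So Bernoulli rewards satisfy (A2).

**Verification of (A1).** Expand $\bar E_r$ in the last line of $F_0$. Every resulting summand of $F_0$ has gradient and Hessian of norm $O(m)$. The summands overlap as follows.

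* Each $z_j$ occurs in $O(1)$ summands.
* At any point, only $O(m)$ summands have a nonzero derivative involving $x$. This is because $V'$ is locally constant outside $[-3,3]$ and the $T_j$ have disjoint supports.
* Each $\bar z_r$ occurs in at most $W+1$ summands. In all but one, every derivative in $\bar z_r$ carries a factor $1/W$.

It follows that $\|\nabla^2F_0\|\le Cm^2$ and $|\nabla F_0|\le Cm^2\sqrt N$ everywhere. On the box, $|F_0|\le CmN$.

By (5), $\delta N\le m^{-3}$. Also $\delta\le h^2m^{-3}$. So the first two $\theta$-derivatives of the coarse policy are $O(1/m)$, and $24\delta|F_0|\le1/2$ on the box.

The fine policy depends on $hx_i$ and $\bar z_r/W=h\bar z_r$, which are coordinates of $\theta$. Its summands have disjoint supports in $t$, so its first two derivatives are bounded by a constant. Rescaling $\theta$ by a constant gives (A1). This changes slopes only by a constant factor, which we suppress.

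**The value.** In a fine context, the policy's action depends on $\xi$ only if $|t-t_r|<3/8$ for some $r$. If there is no such $r$, each sine in (7) averages to zero.

Otherwise the action depends on $\xi_r$ alone, and it can only meet the cells of the active indices $j$ in segment $r$. Given $\xi_r$, the sine of such a cell has mean $c_k\xi_rv_{j,i}$. The action meets that cell only if $|t-t_r|\le1/8+30h\le1/4$, where $b(2(t-t_r))=1$. Averaging over $\xi_r$ shows that the expected reward given $i$ is $1/2+c_kh^\beta f_i/(2m^2)$. Therefore

$$J(\theta)=\tfrac12+\delta F(\theta/h)\quad\text{on }\Theta.\tag{8}$$

Finally, we hide the contexts behind labels. If the learner has $n$ episodes, attach to each context an independent uniform tag from a set of size $\lceil n^2/\varepsilon\rceil$. Label the resulting pairs by a secret uniform permutation. Except with probability $\varepsilon$, the $n$ tags are distinct, and the observed labels are then independent of the contexts and keys. At this cost in probability, we may ignore the labels.

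**Lemma 3.** *Let $n_0=kh^{-2\beta}/1200$. Suppose a learner uses at most $\varepsilon^{-A}$ calls and fewer than $Nn_0/640$ episodes. Then its output hits some $w_j$ with $j\ge N-W/4$ with probability at most $1/4$. If $k=1$, this also holds with replay.*

*Proof.* Count the output as a last call, so there are at most $Q=2\varepsilon^{-A}$ calls.

*Keys are hit in order.* Suppose a call does not hit $w_j$ and has $E_j=0$. All derivatives of $\chi$ vanish wherever $\chi$ does. So the answer is unchanged if $o_j$, $g_j$ and $E_j$ are replaced by zero, and this modified policy does not involve $w_j$. The reward law does not involve $w_j$ either. Hence the probability that $w_j$ is hit with no earlier call having $E_j>0$ is at most $Q2^{-m}$.

The same holds for $\bar w_r$ and $\bar E_r$ when $r\ge2$. Let $\mathcal E$ be the event that none of these exceptions occurs. Then $\Pr(\mathcal E^c)\le2NQ2^{-m}\le4\varepsilon$.

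On $\mathcal E$, consider the first call that hits one of $w_j,\dots,w_N$, say $w_{j'}$. An earlier call had $E_{j'}>0$ without hitting any of these keys. This forces $j'=j$ and $T_j>0$ at that earlier call. We conclude:

* (a) A hit of $w_{j'}$ is preceded by hits of all $v_j$ with $j\le j'$.
* (b) For $r\ge2$, a hit of $\bar w_r$ is preceded by a hit of some $w_{j'}$ in segment $r-1$. By (a), it is preceded by hits of all $v_j$ with $r(j)\le r-2$.

*Each active key is expensive.* Fix an active $j$ and let $r=r(j)$. Call an episode *relevant to $j$* if its context is fine, one of its calls hits $\bar w_r$, and its action lies in the cell of $j$. Let $\mathcal A_j$ be the event that $v_j$ is hit after at most $n_0$ relevant episodes.

Replace $T_j$ by zero in the policy. This changes nothing before the first hit of $v_j$. Compare the resulting experiment with a reference experiment in which, in addition, $v_j$ is replaced by $(1,\dots,1)$ in (7). The reference experiment does not involve $v_j$, so it hits $v_j$ with probability at most $Q2^{-m}$.

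Condition on all keys. Add to the transcript the whole context of each episode except $\xi_r$, and add $\xi_r$ once a call in that episode hits $\bar w_r$. Answers to calls are the same functions of this transcript in both experiments.

In an episode that is not relevant, the reward also has the same conditional law in both. Either it does not involve $v_j$, or it does so only through $\xi_rv_{j,i}$ with $\xi_r$ unrevealed and uniform. Since there is no replay, that $\xi_r$ is never revealed later.

In a relevant episode, the two Bernoulli means differ by at most $10h^\beta/(m^2\sqrt k)$. Their Kullback–Leibler divergence is therefore at most $6h^{2\beta}/k$. Stop the transcript just before the reward that would take the number of relevant episodes above $n_0$. By the chain rule, the total divergence is at most $1/200$. Pinsker's inequality gives

$$\Pr(\mathcal A_j)\le Q2^{-m}+1/20\le1/10.$$

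*Counting.* By Markov's inequality, with probability at least $4/5$ at most half of the events $\mathcal A_j$ occur. Suppose this and $\mathcal E$ hold, and the output hits some $w_j$ with $j\ge N-W/4$. By (a), every active $v_j$ has been hit. At least $N/320$ of them were first hit after more than $n_0$ relevant episodes.

An action lies in at most one cell. By (b), an episode is then relevant to at most two indices whose keys $v_j$ have not yet been hit. So there were at least $Nn_0/640$ episodes, a contradiction. The probability in the lemma is thus at most $1/5+5\varepsilon\le1/4$.

If $k=1$, include the whole context in the transcript, and call an episode relevant to $j$ whenever its action lies in the cell of $j$. Each episode is relevant to at most one index, and the argument is unaffected by replay. ∎

**Choice of parameters.** By Lemma 2 and (8), a point of $\Theta$ that does not hit $w_N$ satisfies

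$$\operatorname{sl}(J,\theta)\ge c\,\delta/h\ge\frac{c\,h^{\beta-1}}{m^3\sqrt k}.$$

In both choices below, (5) holds and the right side is of order $m\varepsilon$, which exceeds $\varepsilon$. Lemma 3 then shows that $cNkh^{-2\beta}$ episodes are necessary.

1. Take $k=1$, $M=(W/2)^{d_\beta-1}$ and $W\asymp(m^4\varepsilon)^{-1/(\beta-1)}$. Then $Nkh^{-2\beta}\asymp W^{2\beta+d_\beta}\asymp(m^4\varepsilon)^{-\gamma_2}$. This bound allows replay.
2. For $d<\beta$, take $k=W^{2(\beta-d)}$, $M=(W/2)^{d-1}$ and $W\asymp(m^4\varepsilon)^{-1/(2\beta-1-d)}$. Then $Nkh^{-2\beta}\asymp W^{6\beta-3d}\asymp(m^4\varepsilon)^{-\gamma_1}$.

For $d\ge\beta$ we have $\gamma_1=\gamma_2$, so the first choice suffices. The success probability is at most $1/4$ on average over keys and labels, and hence on some fixed instance. ∎

### A.4 Proof of Theorem 3

**Upper bound.** Let $\eta=\varepsilon/(2\alpha)$. Choose $h\asymp\eta^{1/(\beta-1)}$ so that $|\nabla J_h-\nabla J|\le\eta/32$, and run $\mathrm{Ascent}(J_h,\theta,\eta)$ with $\sigma=C/h$. We work on the failure-free event of Section A.2. The output has $\operatorname{sl}(J,\hat\theta)\le2\eta$, so it is $\varepsilon$-optimal.

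Put $\Delta(\theta)=J^*-J(\theta)+\varepsilon\in[\varepsilon,H+\varepsilon]$. A non-final step has $\eta<4\Lambda\rho$. By (3), it satisfies $J(\theta^+)-J(\theta)\ge\Lambda\rho^2/8$ and $\operatorname{sl}(J,\theta^+)\le3\Lambda\rho$. Gradient domination gives $\Delta(\theta^+)\le11\alpha\Lambda\rho$. Therefore

$$\Delta(\theta)\ge\Big(1+\frac{\rho}{88\alpha}\Big)\Delta(\theta^+).$$

Since $\rho\le|g|/\Lambda\le2$, the non-final steps have total length $O(\alpha\log(1/\varepsilon))$. There are thus $\tilde O(\alpha/h)$ epochs, each using $\tilde O((\eta h)^{-2})$ episodes. The total is $\tilde O(\alpha\eta^{-\gamma_0})$.

**Lower bound.** Use the construction of Section A.3 with $k=M=1$ and $N=W\asymp(m^4\varepsilon)^{-1/(\beta-1)}$. Let $F^*$ be the maximum of $F$ on the box.

Every point of slope at most $1/4$, including every maximizer, lies in the convex region described in Lemma 2. On that region $F$ is a concave quadratic, and the region has diameter at most $W$. So $F^*-F\le W\operatorname{sl}(F,\cdot)$ at such points. At all other points of the box, the slope exceeds $1/4$ and $F^*-F\le CmW$. By (8), $J$ is $Cm$-gradient dominated.

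Now suppose a point hits no $w_j$ with $j\ge N-W/4$. For each of the $W/4$ indices $j>N-W/4$, the $j$-th term in the second line of $F_0$ equals $-V(z_j)\le0$. Setting all these $z_j$ to $w_j$ raises each such term to $11m/2$. By monotonicity, it lowers no other term. Hence

$$J^*-J(\theta)\ge\delta mW\ge c\,h^{\beta-1}/m^2>\varepsilon.$$

By Lemma 3, an $\varepsilon$-optimal output has probability at most $1/4$ unless the learner uses $cW^{2\beta+1}\asymp(m^4\varepsilon)^{-\gamma_0}$ episodes, even with replay. ∎
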